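# A Sharp Spike-Rate Threshold for Band-Limited Maximum Likelihood Spectra of Latent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract—** The spectrum of a latent process that drives spiking is often estimated by placing a low-frequency Fourier expansion inside a point process likelihood. When spikes are sparse, a prior is added, and it is not known how many spikes would make the prior dispensable. In this paper, we study this question for the continuous-time form of the model of Rupasinghe and Babadi. The maximum likelihood fit exists once the pooled rate exceeds one spike per period of the highest fitted frequency. We show that there is a second, much higher threshold, below which the total power of the resulting multitaper spectrum grows as a power of the window length. We determine the exponent exactly for a class of random latent processes. The threshold is $3\pi/(3\pi-8)\approx 6.61$ spikes per period for a constant latent signal, and latent fluctuations can only raise it. The key step is a delocalization theorem for the polynomials orthogonal with respect to the spike train.

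## I. Introduction

Rhythms that modulate neuronal firing are observed only through the spikes that they produce. Several methods estimate their spectra by expanding the latent process in sinusoids and fitting the coefficients through a point process likelihood [1]–[3]. Rupasinghe and Babadi [1] combine this approach with multitapering. Their main theorem concerns the unpenalized maximizer of the likelihood at full bandwidth, which is the logit of the ensemble mean, and it is conditioned on there being no empty time bin. In their experiments most bins are empty. There they keep only the lowest 100 frequencies, and they also place priors on the coefficients.

Would the restriction to low frequencies be enough on its own? It makes the maximizer exist with far fewer spikes, and experience with other regression models suggests that existence is all that matters. In logistic regression with a Gaussian design, the estimate exists above a sharp threshold [4], and throughout that region it is inflated only by a constant factor [5]. Poisson regression with a Gaussian design is studied in [6].

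Much less is known for Fourier designs. The classical theory of trigonometric exponential families requires the number of coefficients to be small compared with the square root of the number of events [7]. The band-limited estimator of [8] restricts the square root of a density, not its logarithm. Work on Fourier matrices with random nodes [9]–[11] concerns linear least squares, for which power laws were observed numerically in [9]. We know of no result on the size of the Fourier likelihood fit when the numbers of spikes and coefficients are comparable.

In this work, we determine that size on the polynomial scale. Over a wide range of rates the fit exists but its spectrum diverges. The cause is the presence of rare stretches of thin spiking, in which the fit dives between the spikes, much as rare regions produce Lifshitz tails in random media. The main difficulty is to show that nothing else contributes. A sharp frequency cutoff couples distant parts of the window, and the linear sampling theory, combined with the global likelihood equations, loses a full factor of the window length. We remove this loss by proving that the top orthonormal polynomial of the spike train spreads its mass almost evenly. No such statement holds for general weights, even those bounded above and below [12].

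Section II formulates the problem and Section III defines the estimator. Section IV states the results, Section V relates them to the experiments of [1], and Section VI concludes. The main proofs are in the appendices.

## II. Problem Formulation

We measure time in periods of the highest fitted frequency. The window is $[0,N)$, with $N$ an integer, and we identify it with the circle $\mathbb T=\mathbb R/N\mathbb Z$. As in [1], $L$ conditionally independent spike trains share a latent process $x$. As the bin width tends to zero, the Bernoulli model with logistic link becomes a Poisson model with exponential link, and we work in this limit. Given $x$, the pooled spikes $t_j$ thus form a Poisson process with intensity
$$\lambda(t)=Le^{x(t)}.$$
We write $\mu=\sum_j\delta_{t_j}$ for the spikes in the window.

Let $\mathcal T_N$ be the space of real trigonometric polynomials $\sum_{|k|\le N}c_ke^{2\pi ikt/N}$. Let $\mathcal P_N$ be the space of complex polynomials of degree at most $N$ in $\zeta=e^{2\pi it/N}$. We regard its elements as functions of $t$ or of $\zeta$, as convenient.

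## III. Multitaper Estimate from the Band-Limited Likelihood

### A. The Maximum Likelihood Fit

The fit $\hat x$ maximizes
$$\ell(y)=\sum_j y(t_j)-L\int_0^N e^{y(t)}\,dt,\qquad y\in\mathcal T_N .$$
It exists if and only if there are more than $N$ spikes. Indeed, with at most $N$ spikes, subtracting $\prod_j\sin^2(\pi(t-t_j)/N)$ always increases $\ell$. With more than $N$ spikes, no nonzero $q\le0$ in $\mathcal T_N$ vanishes at all of them, so the strictly concave function $\ell$ tends to $-\infty$ along every ray.

The fitted intensity $\hat\lambda=Le^{\hat x}$ satisfies the likelihood equations
$$\int q\,\hat\lambda\,dt=\int q\,d\mu,\qquad q\in\mathcal T_N. \tag{1}$$
In particular, $\hat\lambda\,dt$ and $\mu$ define the same inner product on $\mathcal P_N$.

### B. The Spectral Estimate

Fix continuous real tapers $\nu^{(1)},\dots,\nu^{(P)}$ of unit norm in $L^2[0,1]$, such as prolate spheroidal functions. The multitaper spectrum of the fit is
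$$\widehat S^{\sf mt}(\omega)=\frac1{PN}\sum_{r=1}^P\Big|\int_0^N\nu^{(r)}(t/N)\,\hat x(t)\,e^{-i\omega t}dt\Big|^2,$$
and its total power is
$$\Pi_N=\frac1{2\pi}\int_{\mathbb R}\widehat S^{\sf mt}(\omega)\,d\omega=\frac1{PN}\sum_{r=1}^P\int_0^N\nu^{(r)}(t/N)^2\,\hat x(t)^2\,dt .$$
For a bounded latent process, the same quantity computed from $x$ is bounded uniformly in $N$.

## IV. Theoretical Analysis

We let $N\to\infty$ with $L$ and the law of $x$ fixed, under two assumptions.

*Assumption (1).* The latent process is $x(t)=x_0+\sum_{k\in\mathbb Z}\xi_k(t-k)$, where the $\xi_k$ are i.i.d. measurable random functions with $|\xi_k(t)|\le Be^{-|t|^\gamma}$ for some $B,\gamma>0$.

This covers constant signals, and bounded i.i.d. innovations passed through stable rational filters or suitable band-limited filters. The process need not lie in the fitted band.

*Assumption (2).* The mean number of pooled spikes per period, $\kappa=\mathbb E\int_0^1\lambda\,dt$, exceeds $1$.

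The fit then exists with probability tending to one. For $\kappa<1$ this probability tends to zero.

The answer depends on the spike count through
$$\Phi(\chi)=-\lim_{T\to\infty}\frac1T\log\mathbb E\exp\big(-\chi\cdot\#\{\text{spikes in }[0,T)\}\big),\qquad \chi\ge0. \tag{2}$$
Put $G(t)=\operatorname{arccosh}(1/|t|)$ for $|t|\le1$, so that $\int_{-1}^1G=\pi$, and define
$$\psi(\vartheta)=2\pi\vartheta-\int_{-1}^1\Phi\big(2\vartheta G(t)\big)\,dt. \tag{3}$$
By Lemma 1 in Appendix A, $\psi$ is convex, $\psi(0)=0$, $\psi'(0)=2\pi(1-\kappa)<0$ and $\psi(\infty)=\infty$. We denote its unique positive zero by $\theta$.

**Theorem 1 (Growth of the Fit and Its Spectrum).** *Under Assumptions (1) and (2), in probability,*
$$\frac{\log\|\hat x\|_\infty}{\log N}\to\frac1\theta,\qquad \frac{\log(1+\Pi_N)}{\log N}\to\max\Big\{\frac2\theta-1,\,0\Big\}.$$
*Moreover, there is a constant $C$ such that, for each $\delta>0$ and with probability tending to one, $\max_t\hat x(t)\le C\log N$ and $\max_j|\hat x(t_j)|\le N^\delta$.*

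*Proof.* See Appendix D. ∎

**Remark.** The polynomially large values of $\hat x$ are negative and lie between spikes. They appear in the fitted rate only as values close to zero, yet for $\theta<2$ they dominate the latent spectrum. The exponent is the same for all tapers.

The upper bounds rest on the next result. Let $\varphi\in\mathcal P_N$ be the orthonormal polynomial of degree $N$ for $\mu$, so that $\int|\varphi|^2d\mu=1$.

**Theorem 2 (Delocalization).** *Under Assumptions (1) and (2), fix $\delta\in(0,1)$. There is a constant $C$ such that the following holds with probability $1-O(N^{-A})$ for every $A$. For every positive measure $\sigma$ on $\mathbb T$ that agrees with $\mu$ on $\mathcal T_N$, and every arc $I$ with $|I|\ge N^\delta$,*
$$\int_I|\varphi|^2\,d\sigma\le e^{C\sqrt{\log N}}\,\frac{|I|}N .$$

*Proof.* See Appendix C. ∎

For a constant latent signal, the exponent is explicit.

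**Corollary 1 (Constant Latent Signal).** *If $x$ is constant and $\kappa>1$, then $\theta$ solves*
$$\kappa\int_0^\infty\frac{e^{-2\theta s}}{\cosh s}\,ds=\frac\pi2 .$$
*The power $\Pi_N$ grows as a positive power of $N$ if and only if*
$$\kappa<\kappa^*:=\frac{3\pi}{3\pi-8}\approx6.61 .$$

*Proof.* Here $\Phi(\chi)=\kappa(1-e^{-\chi})$, and the set $\{G>s\}$ has measure $2/\cosh s$. Substituting in (3) gives the equation. At $\theta=2$ the integral equals $\pi/2-4/3$. ∎

**Corollary 2 (Random Latent Process).** *Under Assumptions (1) and (2), $\Pi_N$ grows as a positive power of $N$ if and only if $\int_0^1\Phi(4G)\,dt<2\pi$. This holds for every latent law when $\kappa<\kappa^*$. It fails when $\lambda\ge\kappa^*$ everywhere.*

*Proof.* We have $\theta<2$ exactly when $\psi(2)>0$. Now compare with Corollary 1, using (5) below. ∎

## V. Application to Published Experimental Settings

Table I lists some exact values from Corollary 1. By (5), its last column is a lower bound on the exponent for every latent process that satisfies Assumption (1) with the same $\kappa$.

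**Table I: Growth exponents for a constant latent signal**

| Spikes per period $\kappa$ | $\theta$ | Exponent of $\Pi_N$ |
|---|---|---|
| $\pi/(2\log2)\approx2.27$ | $1/2$ | $3$ |
| $\pi/(4-\pi)\approx3.66$ | $1$ | $1$ |
| $\pi/(2-2\log2)\approx5.12$ | $3/2$ | $1/3$ |
| $3\pi/(3\pi-8)\approx6.61$ | $2$ | $0$ |

The parameter $\kappa$ is also the number of spikes per fitted frequency. The first simulation in [1] pools 20 trains at about 0.28 spikes/s over 100 s windows, which gives $\kappa\approx5.6$. The anesthesia study pools 25 trains at 0.1732 spikes/s over 40 s windows, which gives $\kappa\approx1.7$. Both values lie between the two thresholds. This comparison is only indicative, since those experiments use finite windows and binned data, but it supports their use of priors.

## VI. Concluding Remarks

For the Fourier likelihood of a spike train, existence of the fit and polynomial stability of its spectrum have different thresholds, separated by a factor of at least $6.61$. We identified the second threshold and the exact growth exponent below it.

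Above the threshold we proved $\Pi_N\le N^{o(1)}$, which is weaker than boundedness. We did not treat a fixed bin width, unbounded latent processes or the penalized estimator of [1].

## Appendix A: Preliminaries

We absorb $\log L$ into $x$ and $\hat x$, which does not affect the theorems. The constants $C,c>0$ do not depend on $N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. When needed, the spikes are extended periodically to $\mathbb R$. We may assume $\gamma\le1$, and we set $m=\lceil(\log N)^{2/\gamma}\rceil$.

Realize the spikes from the points of a unit-rate planar Poisson process that lie under the graph of $\lambda$. Let $X_k$ consist of $\xi_k$ and the planar points above $[k,k+1)$. Setting each $\xi_k$ to zero outside $[-m,m]$ changes $\lambda$ by less than any power of $N$. This leaves the spikes unchanged w.o.p., so we make this change. Then $\mu$ is a function of the independent variables $X_{-m},\dots,X_{N+m}$, and $X_k$ affects only the arc $[k-m,k+m]$.

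Let $\mu^\circ$ be obtained by replacing each $\xi_k$ with $\xi_{k\bmod N}$. It agrees with $\mu$ off the arc $[-m,m]$, and its law is invariant under integer shifts. Everything in Appendices A and B applies to both $\mu$ and $\mu^\circ$.

The intensity is bounded above and below by positive constants. Chebyshev's inequality gives $\mu(\mathbb T)/N\to\kappa$ in probability, and Poisson tail bounds give, w.o.p.,
$$\mu(I)\le C|I|\quad\text{for all arcs with }|I|\ge m. \tag{4}$$

**Lemma 1.** *The limit (2) exists. The function $\Phi$ is bounded, Lipschitz, concave and nondecreasing, with $\Phi(0)=0$ and $\Phi'(0)=\kappa$. If $\lambda\ge\lambda_-$, then*
$$\lambda_-(1-e^{-\chi})\le\Phi(\chi)\le\kappa(1-e^{-\chi}). \tag{5}$$
*If $\chi:[-R,R]\to[0,\infty]$ is continuous and is extended by zero, then as $u\to\infty$, uniformly in $a$ and in $N\ge u^2$,*
$$\frac1u\log\mathbb E\exp\Big(-\int\big(1-e^{-\chi((t-a)/u)}\big)\lambda(t)\,dt\Big)\to-\int\Phi(\chi(t))\,dt. \tag{6}$$
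*The expectation in (6) equals $\mathbb E\exp(-\sum_j\chi((t_j-a)/u))$.*

*Proof.* The last statement is the Laplace functional of the Poisson process. For a half-open interval $J$ with integer endpoints, let $\lambda_J$ be the intensity built only from the untruncated $\xi_k$ with $k\in J$. Assumption (1) gives $\int_J|\lambda-\lambda_J|\le C$. The $\lambda_J$ are independent for disjoint $J$.

Put $\Lambda_T(s)=-T^{-1}\log\mathbb E\exp(-s\int_0^T\lambda)$ for the original process. Cutting into intervals of length $T$ gives $|\Lambda_{nT}(s)-\Lambda_T(s)|\le Cs/T$. Hence $\Lambda_T$ converges to a limit $\Lambda$, with $|\Lambda-\Lambda_T|\le Cs/T$. The limit is concave, nondecreasing and Lipschitz, and $\Lambda'(0)=\kappa$. Jensen's inequality gives $\lambda_-s\le\Lambda(s)\le\kappa s$. Since $\Phi(\chi)=\Lambda(1-e^{-\chi})$, the stated properties follow.

For (6), cut the arc into intervals of length $T$, aligned with the ends of the window. On each interval, replace $1-e^{-\chi}$ by a constant and $\lambda$ by $\lambda_J$. The total error in the exponent is $o(u)+O(u/T)$. Let $u\to\infty$ and then $T\to\infty$. ∎

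## Appendix B: A Local Sampling Inequality

This appendix supplies the linear theory, in a local form valid for dependent spikes. It uses the principle that a polynomial can be large between nodes only where its zeros saturate them, due to Rakhmanov [13] and Dragnev and Saff [14]. The first lemma follows the pattern of the sharp inequalities for conjugate functions [15].

**Lemma 2.** *Let $O\ni0$ be a finite union of bounded open intervals with disjoint closures. Let $g$ be the Green function of $\Omega=\mathbb C\setminus(\mathbb R\setminus O)$ with pole at $0$. Then, for $\vartheta>0$,*
$$\int_O\Phi(2\vartheta g)\,dt\ge\Big(2\vartheta-\frac{\psi(\vartheta)}\pi\Big)\int_Og\,dt .$$

*Proof.* The function $s\mapsto\Phi(2\vartheta s)$ is a positive mixture of the functions $\min(s,b)=s-(s-b)_+$, $b>0$. Put $c_b=\frac4\pi\arctan e^{-b}$. Direct integration gives $\int(G-b)_+=c_b\int G$. It therefore suffices to prove
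$$\int(g-b)_+\,dt\le c_b\int g\,dt. \tag{7}$$

Up to an additive constant, $g(z)=\int\log|-1/z-s|\,d\omega(s)$, where $\omega$ is the equilibrium measure of the compact set $\{0\}\cup\{-1/t:t\notin O\}$. So in the upper half-plane $g$ has a harmonic conjugate $\tilde g$ with values in $(0,\pi)$. On the half-strip $s>0$, $0<\beta<\pi$, define
$$H(s,\beta)=(s-b)_++\sum_{k\ \rm odd}\frac{2\sin k\beta}{\pi k^2}\big(e^{-k|s-b|}-e^{-k(s+b)}\big).$$
The series is a Green potential of the segment $s=b$, so it is nonnegative. The jumps of $\partial_s$ across that segment cancel, so $H$ is harmonic. As $s\to0$, uniformly in $\beta$,
$$\frac{H(s,\beta)}s\to\sum_{k\ \rm odd}\frac{4\sin k\beta}{\pi k}e^{-kb}=\frac2\pi\arctan\frac{\sin\beta}{\sinh b}\le c_b .$$

The positive harmonic function $H(g,\tilde g)$ dominates the Poisson integral of $(g-b)_+$, while $g$ equals its own Poisson integral. Evaluate both at $iy$, multiply by $\pi y$ and let $y\to\infty$. This gives (7). ∎

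For $a\in\mathbb Z$ and $R>0$, let $\mathcal H(a,u)$ be the event that some $p\in\mathcal P_N$ and $s\in[a,a+1]$ satisfy
$$|p(s)|=1,\qquad |p(t)|\le e^{\sqrt{|t-s|}}\ \ (t\in\mathbb R),\qquad |p(t_j)|^2\le e^{-u}\ \text{ whenever }|t_j-a|\le Ru .$$

**Lemma 3.** *For each $\theta'\in(0,\theta)$ there are $R$ and $C$ such that $\mathbb P(\mathcal H(a,u))\le Ce^{-\theta'u}$ for all $a$ and all $1\le u\le\log^2N$.*

*Proof.* Fix $\theta'<\theta_1<\theta_2<\theta$, so that $\psi(\theta_2)<0$. Let $\epsilon>0$ be small and put $R=2+e/\epsilon$.

*Step 1: Reduction to a limit.* Divide time into cells of length $\epsilon$. In each cell, retain the first spike, if any, that falls in the initial part of length $\epsilon-\epsilon^2$. The retained spikes are $\epsilon^2$-separated. Let $\rho_u$ put mass $1/u$ at $(t_j-a)/u$ for each retained spike with $|t_j-a|\le Ru$.

Given $\lambda$, the cells retain spikes independently, each with probability at least $\int_{\rm cell}\lambda-C_0\epsilon^2$. Here $C_0$ does not depend on $\epsilon$. For a continuous $\chi:[-R,R]\to[0,\infty)$, define
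$$F_\chi(\rho)=\int\big(\Phi(\chi)-C_0\epsilon\chi\big)\,dt-\int\chi\,d\rho .$$
Markov's inequality and (6) give $\mathbb P(F_\chi(\rho_u)>\theta_1)\le e^{-(\theta_1-o(1))u}$. It thus suffices to find finitely many $\chi$ such that, for large $u$, the event $\mathcal H(a,u)$ forces $F_\chi(\rho_u)>\theta_1$ for one of them.

Suppose there is no such family. Using a countable dense set of functions $\chi$, we obtain $u_n\to\infty$ and configurations in $\mathcal H(a_n,u_n)$, with witnesses $p_n,s_n$, such that $\rho_{u_n}\to\rho$ weakly and
$$F_\chi(\rho)\le\theta_1\quad\text{for every }\chi. \tag{8}$$
The measure $\rho$ has a bounded density, which we also denote by $\rho$. Recentering at $s_n$ does not change the limit.

The entire function $f_n(z)=e^{-i\pi z}p_n(s_n+z)$ has exponential type at most $\pi$. Put $v_n(z)=u_n^{-1}\log|f_n(u_nz)|$. Then $v_n(0)=0$, and the Poisson inequality gives $v_n(z)\le\pi|\operatorname{Im}z|+\sqrt{2|z|/u_n}$. By compactness for subharmonic functions [16, Thm. 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $v$ with $v\le\pi|\operatorname{Im}z|$ and $v(0)=0$. The Riesz measures $\alpha_n=\Delta v_n/2\pi$ converge to $\alpha=\Delta v/2\pi$.

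*Step 2: We have $\rho\le\alpha$ on $\{v>-1/2\}$.* Call a retained spike *free* if $p_n$ has no complex zero within $\epsilon^2/3$ of it. Let $\sigma_n$ be the free part of $\rho_{u_n}$, and pass to a subsequence with $\sigma_n\to\sigma$. The other retained spikes have distinct zeros next to them, so $\rho-\sigma\le\alpha$.

Let $A_r$ denote the mean over discs of radius $r<1$. At each atom $t$ of $\sigma_n$, Jensen's formula gives
$$A_rv_n(t)\le-\tfrac12+\int\log^+\frac r{|z-t|}\,d\alpha_n(z).$$
By separation, every zero $z$ satisfies $\int\log^+(r/|z-t|)\,d\sigma_n(t)\le6r/\epsilon^2$. Also $A_rv_n\to A_rv\ge v$ locally uniformly. Hence $\int\chi\,(v+\frac12)\,d\sigma\le C_\chi r$ for each continuous $\chi\ge0$. Letting $r\to0$ shows that $v\le-1/2$ almost everywhere for $\sigma$. This proves the claim.

*Step 3: A contradiction.* Put $\tilde v=v+\log|\sin(\epsilon z)/(\epsilon z)|$. Then $\tilde v\le(\pi+\epsilon)|\operatorname{Im}z|$. The set $S=\{t\in\mathbb R:\tilde v(t)\ge-\frac12+\epsilon\}$ is compact, contains $0$ and lies in $[2-R,R-2]$. On $S$ we have $\rho\le\alpha$.

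Let $O\subset(-R,R)$ be a neighborhood of $S$ as in Lemma 2, with Green function $g(z,t)$ and $g(t)=g(0,t)$. The function
$$\tilde v(z)-(\pi+\epsilon)|\operatorname{Im}z|-\int_Og(z,t)\Big(1+\frac\epsilon\pi-\rho(t)\mathbf 1_S(t)\Big)dt$$
is subharmonic and bounded above in $\Omega$. Its upper limit at each finite boundary point is at most $-\frac12+\epsilon$. By the Phragmén–Lindelöf principle, the same bound holds at $0$.

Since $g\le G(\cdot/R)$ and $\rho$ is bounded, we can choose $O$ with $\int_{O\setminus S}g\,d\rho\le\epsilon$. Then
$$\int g\,d\rho\le(1+\epsilon)\int g\,dt-\tfrac12+2\epsilon .$$
For $\chi=2\theta_2g$, Lemma 2 now gives
$$F_\chi(\rho)\ge\theta_2(1-4\epsilon)+\Big(\frac{|\psi(\theta_2)|}\pi-2\theta_2(1+C_0)\epsilon\Big)\int g\,dt .$$
This exceeds $\theta_1$ if $\epsilon$ was chosen small enough. Truncating $\chi$ at a high level contradicts (8). ∎

**Lemma 4.** *For each $\theta'\in(0,\theta)$ there is a random function $V\ge0$ on $\mathbb T$ with the following properties.*

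*(a) W.o.p., $|p(t)|^2\le e^{V(t)}\max_j|p(t_j)|^2e^{-\sqrt{|t-t_j|}}$ for all $p\in\mathcal P_N$ and all $t$.*

*(b) We have $\sup_t\mathbb Ee^{\theta'V(t)}\le C$. With probability tending to one, $\max V\le(\log N)/\theta'$.*

*(c) W.o.p., $\int_IV\le C|I|$ for all arcs with $|I|\ge h_0:=m^6$.*

*Proof.* Apply Lemma 3 with an exponent between $\theta'$ and $\theta$. Let $U(a)$ be the least integer $u\in[1,\log^2N]$ for which $\mathcal H(a,u)$ fails. W.o.p. it exists for every $a$; otherwise set $U(a)=\lfloor\log^2N\rfloor$. Define
$$V(t)=\max_{a\in\mathbb Z}\Big\{U(a)+\sqrt{RU(a)+1}+1-\sqrt{|t-a|}\Big\}.$$
Part (b) follows from the tail bound on $U(a)$ by summing over $a$.

For (a), let $s$ maximize $|p(s)|e^{-\sqrt{|s-t|}}$ and put $a=\lfloor s\rfloor$. Then $p/p(s)$ satisfies the first two conditions of $\mathcal H(a,U(a))$, so it violates the third. Hence some spike with $|t_j-a|\le RU(a)$ satisfies
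$$|p(t)|^2\le|p(s)|^2e^{-2\sqrt{|s-t|}}\le|p(t_j)|^2e^{U(a)-2\sqrt{|s-t|}}.$$
Now $\sqrt{|s-t|}$ is at least $\sqrt{|t-a|}-1$, and also at least $\sqrt{|t-t_j|}-\sqrt{RU(a)+1}$. This gives (a).

For (c), note that $V\le Cm$ and $\mathbb EV\le C$, and that $V$ has dependence range $Cm^2$. Split the integral over an arc of length $h_0$ into $O(m^2)$ sums of independent unit-length terms. Hoeffding's inequality bounds the failure probability by $Cm^2e^{-cm^2}$. A union bound over arcs with integer endpoints finishes the proof. ∎

## Appendix C: Proof of Theorem 2

We now work in the unit disc. The *height* of $z$ is $h(z)=N(1-|z|)$. Put $\mathcal D=\{z:h(z)\ge h_0\}$ and $P_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$. Let $d$ be the hyperbolic distance, so that
$$\cosh^2\frac{d(z,w)}2=\frac{|1-z\bar w|^2}{(1-|z|^2)(1-|w|^2)}\asymp e^{d(z,w)}. \tag{9}$$

Call a spike configuration $\mu$ *regular* if, for a fixed large $C$, it satisfies (4) and
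$$|p(z)|^2\le\frac CN\int P_z|p|^2\,d\mu,\qquad p\in\mathcal P_N,\ z\in\mathcal D. \tag{10}$$
Both $\mu$ and $\mu^\circ$ are regular w.o.p. Indeed, take $\theta'=\theta/2$ in Lemma 4. Subharmonicity of $\log|p|$ and Jensen's inequality give
$$\log|p(z)|^2\le\frac1N\int_0^NP_zV\,dt+\log\Big(\frac1N\int_0^NP_z\sum_j|p(t_j)|^2e^{-\sqrt{|t-t_j|}}\,dt\Big).$$
The first term is bounded by Lemma 4(c). In the second, use $P_z(t)\le C(1+|t-t_j|)^2P_z(t_j)$.

Let $K$ be the reproducing kernel of $\mathcal P_N$ in $L^2(\mu)$, and put $E(z)=z^N\overline{\varphi(1/\bar z)}$. We use two standard facts [17]. First, $E$ has no zeros in the closed disc, so $\Theta=z\varphi/E$ is a finite Blaschke product with $\Theta(0)=0$. Second, the Christoffel–Darboux formula reads
$$K(z,w)=E(z)\overline{E(w)}\,\frac{1-\Theta(z)\overline{\Theta(w)}}{1-z\bar w}. \tag{11}$$
Define
$$\Gamma(z,w)=\frac{|K(z,w)|^2}{K(z,z)K(w,w)},\qquad \Theta^\#(z)=\frac{(1-|z|^2)|\Theta'(z)|}{1-|\Theta(z)|^2}.$$

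**Lemma 5.** *For a regular configuration, $z,w\in\mathcal D$ and $|\zeta|=1$, the following hold.*

*(a) $K(z,z)\asymp1/h(z)$.*

*(b) $\Gamma(z,w)\le C\,(h(w)/h(z))^c$.*

*(c) If $h(w)\le h(z)$ and $|\zeta-w|\le2(1-|w|)$, then $\Gamma(z,\zeta)\le C\,\Gamma(z,w)$.*

*In particular, $\Gamma(z,\zeta)\le C(h_0/h(z))^c$.*

*Proof.* The upper bound in (a) follows from (10). Consider
$$k_z(\zeta)=\frac{1-(\zeta\bar z)^{\lfloor N/2\rfloor}}{1-\zeta\bar z}. \tag{12}$$
Both $k_z$ and $(\zeta-z)k_z^2$ lie in $\mathcal P_N$, and both are at most $4/|\zeta-z|$ in modulus on the circle. By (4), their squared norms are at most $CN/(1-|z|)$. Since $k_z(z)\ge c/(1-|z|)$, the first gives the lower bound in (a). The second gives
$$K_1(z):=\sup\big\{|p'(z)|^2:\ p(z)=0,\ \|p\|_{L^2(\mu)}=1\big\}\ge\frac c{(1-|z|)^2h(z)} .$$

Choose an orthonormal basis with $e_k(z)=0$ for $k\ge1$ and $e_k'(z)=0$ for $k\ge2$. It shows that $\partial\bar\partial\log K(z,z)=K_1(z)/K(z,z)$. By (11), the same quantity equals $(1-\Theta^\#(z)^2)/(1-|z|^2)^2$. Hence $\Theta^\#\le1-c$ on the hyperbolically convex set $\mathcal D$. By (9) and (11),
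$$\Gamma(z,w)\asymp\exp\big(d(\Theta(z),\Theta(w))-d(z,w)\big) \tag{13}$$
throughout the disc. On $\mathcal D$ this is at most $Ce^{-c\,d(z,w)}$, which proves (b).

For (c), the hypotheses give $|1-z\bar w|\le3|1-z\bar\zeta|$. By (9), $d(z,r\zeta)\ge d(z,w)+d(w,r\zeta)-C$ for $r$ close to $1$. The Schwarz–Pick lemma gives $d(\Theta(z),\Theta(r\zeta))\le d(\Theta(z),\Theta(w))+d(w,r\zeta)$. Apply (13) and let $r\to1$. ∎

Let $h_1=m^{A_1}$ for a large constant $A_1$, and put $w_k=(1-h_1/N)e^{2\pi ik/N}$. For a regular configuration, define
$$Z(z)=\log\big[N(1-|z|^2)K(z,z)\big],$$
and set $Z=0$ otherwise. By Lemma 5(a), $|Z|\le C$ on $\mathcal D$.

**Lemma 6.** *Suppose that two regular configurations agree off the arc $[k-m,k+m]$, and let $h(z)\ge h_1$. Then their values of $Z(z)$ differ by at most $Cm\,\Gamma(z,w_k)$, where $\Gamma$ may be computed from either one.*

*Proof.* Pass from either configuration to their union by adding at most $Cm$ spikes, one at a time. Every intermediate configuration is regular with a doubled constant, so Lemma 5 applies to it. Adding a spike at $\zeta$ replaces $K(z,w)$ by
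$$K(z,w)-\frac{K(z,\zeta)K(\zeta,w)}{1+K(\zeta,\zeta)} .$$
Thus $K(z,z)$ is multiplied by a number in $[1-\Gamma(z,\zeta),1]$. By Lemma 5, $\Gamma(z,\zeta)$ is $o(1)$ and is at most $C\Gamma(z,w_k)$.

In the same step, $K(z,w_k)$ changes by at most
$$\sqrt{\Gamma(z,\zeta)\Gamma(w_k,\zeta)K(z,z)K(w_k,w_k)}\le C(h_0/h_1)^{c/2}|K(z,w_k)|\le m^{-2}|K(z,w_k)|,$$
provided that $A_1$ is large. With Lemma 5(a), this shows that $\Gamma(z,w_k)$ stays within a constant factor along both paths. Summing over the steps proves the lemma. ∎

*Proof of Theorem 2.*

*Step 1: Concentration.* Let $h(z)\ge N^{\delta/2}$. Apply (10) to $p=K(\cdot,z)$ at each $w_k$, and use $\sum_kP_{w_k}\le CN$. For a regular configuration this gives
$$\sum_{k=-m}^{N+m}\Gamma(z,w_k)\le\frac{Ch_1}{K(z,z)}\sum_k|K(w_k,z)|^2\le Ch_1 .$$
Let $Z^{(k)}$ be the value of $Z(z)$ after $X_k$ is resampled. By Lemmas 5(b) and 6, w.o.p.,
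$$\sum_k(Z-Z^{(k)})^2\le Cm^2h_1\big(h_1/h(z)\big)^c\le N^{-c'} .$$
Here and below, $c'>0$ depends on $\delta$ and may decrease from line to line. The sum is always at most $CN$.

For a function of independent variables and $q\ge2$, the moment Efron–Stein inequality [18, Thm. 2] gives
$$\|Z-\mathbb EZ\|_q\le C\sqrt q\,\Big\|\Big(\sum_k(Z-Z^{(k)})^2\Big)^{1/2}\Big\|_q .$$
Since $q$ is arbitrary, $|Z(z)-\mathbb EZ(z)|\le N^{-c'}$ w.o.p.

*Step 2: The function $Z$ is almost radial.* Let $Z^\circ$ be computed from $\mu^\circ$. Lemmas 5(b) and 6 give $|\mathbb EZ(z)-\mathbb EZ^\circ(z)|\le N^{-c'}$. The function $\mathbb EZ^\circ$ is invariant under rotation by $2\pi/N$.

With the basis used in Lemma 5, $|\partial\log K(z,z)|=|e_0'(z)/e_0(z)|$. Cauchy's estimate and Lemma 5(a) therefore give $|\nabla Z|\le C/(1-|z|)$, and likewise for $Z^\circ$. Let $\bar Z(r)$ be the mean of $Z$ over the circle $|z|=r$. A union bound over a net of mesh $N^{-2}$ shows that, w.o.p.,
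$$|Z(z)-\bar Z(|z|)|\le N^{-c'}\quad\text{whenever }h(z)\ge N^{\delta/2}. \tag{14}$$

*Step 3: The function $\Theta$ moves slowly.* By (11), $\Delta Z=-4|\Theta'|^2/(1-|\Theta|^2)^2$. So $Z$ is superharmonic, and $\bar Z$ is monotone and bounded on $\mathcal D$.

The function $-\Delta Z$ is subharmonic, because its logarithm is. Let $B_z$ be the disc with center $z$ and radius $(1-|z|)/2$. Average $-\Delta Z$ against a smooth radial bump on $B_z$ and integrate by parts. This yields
$$\Theta^\#(z)^2\le C\operatorname{osc}_{B_z}Z .$$

Suppose that $h(z)\ge N^\delta$ and $2^{-i-1}\le1-|z|\le2^{-i}$. By (14), the oscillation is at most $o_i+2N^{-c'}$, where $o_i$ is the variation of $\bar Z$ over that dyadic range and its two neighbors. Monotonicity gives $\sum_io_i\le C$. There are at most $C\log N$ such ranges. Integrating along a radius and using the Cauchy–Schwarz inequality, we get
$$d(0,\Theta(z))\le C\sum_i\sqrt{o_i+2N^{-c'}}\le C\sqrt{\log N},\qquad h(z)\ge N^\delta. \tag{15}$$

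*Step 4: Conclusion.* Since $\sigma$ agrees with $\mu$ on $\mathcal T_N$, we have $\int|K(\cdot,z)|^2d\sigma=K(z,z)$. Insert (11), and use $|E|=|\varphi|$ on the circle. This gives
$$\int P_z|\varphi|^2\,d\sigma\le\frac{1+|\Theta(z)|}{1-|\Theta(z)|}=e^{d(0,\Theta(z))}.$$
Take $z$ at height $|I|$ on the radius through the center of $I$. Then $P_z\ge cN/|I|$ on $I$, and (15) completes the proof. ∎

## Appendix D: Proof of Theorem 1

### A. Upper Bounds

Fix $\delta\in(0,1)$ and $\theta'\in(0,\theta)$. Put $M=\max\hat x$. Then $M\ge0$, because $\int e^{\hat x}=\mu(\mathbb T)>N$. By the Fejér–Riesz theorem, $M-\hat x=|f|^2$ for some $f\in\mathcal P_N$.

Let $I$ be an arc with $|I|\ge h_0$. Apply (1) to $|k_z|^2$ from (12), with $z$ at height $|I|$ on the radius through the center of $I$. This gives $\int_I\hat\lambda\le C|I|$. Since $-ye^y\le1$ for all $y$,
$$\int_I|f|^2\hat\lambda\,dt\le C(1+M)|I|. \tag{16}$$

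Fix a spike $t_j$. The reproducing property and (1) give
$$f(t_j)=\int f(t)K(t_j,t)\hat\lambda(t)\,dt. \tag{17}$$
Let $I_i$ be the arc centered at $t_j$ of length $\min(2^iN^\delta,N)$. We bound (17) on $I_0$ and on each $I_i\setminus I_{i-1}$.

Since $\mu$ has a unit atom at $t_j$, we have $\int|K(t_j,\cdot)|^2\hat\lambda=K(t_j,t_j)\le1$. By (16), the arc $I_0$ contributes at most $C\sqrt{(1+M)N^\delta}$.

On $I_i\setminus I_{i-1}$, formula (11) gives $|K(t_j,t)|\le CN|\varphi(t_j)||\varphi(t)|/|I_i|$. Put $b=e^{C\sqrt{\log N}}$. Theorem 2, applied to $\mu$ and to $\hat\lambda\,dt$, gives
$$|\varphi(t_j)|^2\le bN^{\delta-1},\qquad\int_{I_i}|\varphi|^2\hat\lambda\,dt\le b\,|I_i|/N .$$
By (16) and the Cauchy–Schwarz inequality, each of these $O(\log N)$ sets contributes at most $Cb\sqrt{(1+M)N^\delta}$.

Hence $|f(t_j)|^2\le(1+M)N^{2\delta}$ at every spike. Lemma 4(a) then gives
$$0\le M-\hat x(t)\le(1+M)N^{2\delta}e^{V(t)}. \tag{18}$$

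By (18), Lemma 4(b) and Bernstein's inequality, $\|\hat x'\|_\infty\le(1+M)N^C$. Therefore
$$CN\ge\int e^{\hat x}\,dt\ge\frac{e^{M-1}}{(1+M)N^C},$$
which forces $M\le C\log N$. Thus, with probability tending to one,
$$\max_j|\hat x(t_j)|\le N^{3\delta},\qquad|\hat x(t)|\le N^{3\delta}e^{V(t)}\le N^{1/\theta'+3\delta}.$$

For the power, take in addition $\theta'\le2$. Lemma 4(b) and Markov's inequality give, with probability tending to one,
$$\Pi_N\le CN^{6\delta}e^{(2-\theta')\max V}\,\frac1N\int_0^Ne^{\theta'V}dt\le N^{2/\theta'-1+7\delta}.$$
Letting $\delta$ decrease to $0$ and $\theta'$ increase proves all the upper bounds.

### B. Lower Bounds

*Step 1: A stretch of thin spiking.* For a center $s$ and a half-length $a$, put
$$Y=\pi a-\sum_{|t_j-s|<a}G\big((t_j-s)/a\big).$$
By Lemma 1, $a^{-1}\log\mathbb Ee^{2\vartheta Y}\to\psi(\vartheta)$ for each $\vartheta>0$.

The function $\psi$ is differentiable on $(0,\infty)$ by dominated convergence. Indeed, $\Phi$ is Lipschitz with at most countably many corners, and $G$ takes each value at most twice. Put $y=\psi'(\theta)/2$, which is positive by convexity, and fix a small $\epsilon>0$.

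Under the law tilted by $e^{2\theta Y}$, Chernoff's bound gives $Y/a\to y$ in probability. Since $\psi(\theta)=0$, undoing the tilt yields
$$\mathbb P\big(Y\ge(y-\epsilon)a\big)\ge e^{-2\theta(y+\epsilon)a-o(a)} .$$

Let $Y'\ge Y$ be defined like $Y$, but omitting the spikes within $a^{2/3}$ of $s$. Call $s$ *thin* if $Y'\ge(y-\epsilon)a$, there is exactly one spike within $a^{2/3}$ of $s$, and that spike is within distance $1$ of $s$. Given $\lambda$, the conditions on the central spike are independent of $Y'$ and have probability at least $e^{-Ca^{2/3}}$. Choose
$$a=\frac{\log N}{2\theta(y+3\epsilon)} .$$
Then each center is thin with probability at least $N^{-1+c}$.

Fix a nondegenerate compact interval $J\subset(0,1)$ on which $\nu^{(1)}$ does not vanish. The interval $NJ$ contains $cN/m$ centers whose events are independent. With probability tending to one, one of them is thin, and every arc of length $\log N$ contains at most $C\log N$ spikes. Translate the thin center to $0$, and call its central spike $t_0$.

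*Step 2: A test function.* On the plane slit along $\{t\in\mathbb R:|t|\ge a\}$, let $q(z)=\sqrt{a^2-z^2}$ with $\operatorname{Re}q>0$. The function $\beta=z/(a+q)$ maps this domain onto the unit disc, and $|\beta(t)|=e^{-G(t/a)}$ for $|t|<a$. Put $W(z)=(\sin(\epsilon z)/(\epsilon z))^2$ and
$$\Psi(z)=W(z)\,e^{(\pi-5\epsilon)q(z)}\prod_{|t_j|<a,\ j\ne0}\frac{\beta(z)-\beta(t_j)}{1-\beta(t_j)\beta(z)} .$$
Then $|\Psi(0)|=e^{Y'-5\epsilon a}$. On $|z|\le2$, each of the $O(a)$ factors in the product has logarithmic derivative $O(a^{-2/3})$. Hence
$$D:=|\Psi(t_0)|\ge e^{(y-7\epsilon)a},$$
and $|\Psi|\asymp D$ within distance $1/a$ of $t_0$.

We next remove the slits. We have $\operatorname{Re}q\le a+|\operatorname{Im}z|$ everywhere, and $\operatorname{Re}q\le C$ within distance $3/a$ of the slits. For $r\in[1,3]$, let $\Omega_r$ be the set of points at distance more than $r/a$ from the slits. Then $\int_{\partial\Omega_r}|\Psi|\,|dw|\le C$. By Cauchy's theorem,
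$$F(z)=\Psi(z)\mathbf 1_{\Omega_r}(z)-\frac1{2\pi i}\int_{\partial\Omega_r}\frac{\Psi(w)}{w-z}\,dw$$
does not depend on $r$, so it defines an entire function. For each $z$, one of the choices $r=1$, $r=3$ makes the integral $O(a)$.

It follows that $FW$ has exponential type at most $\pi-\epsilon$, and that it is $O(a/t^2)$ for real $|t|\ge a$. By the Paley–Wiener theorem, its periodization
$$g(t)=\sum_{n\in\mathbb Z}(FW)(t+nN)$$
is a trigonometric polynomial of degree at most $N/2-1$. It satisfies $|g|\asymp D$ within distance $1/a$ of $t_0$. At every other spike in $[-N/2,N/2]$, it satisfies $|g(t_j)|\le Ca/(1+t_j^2)$.

*Step 3: The fit has a narrow peak.* Apply (1) to $|g|^2$, and to its product with $N^2\sin^2(\pi(t-t_0)/N)$. This gives
$$\int|g|^2\hat\lambda\,dt\ge cD^2,\qquad\int\operatorname{dist}(t,t_0)^2\,|g|^2\hat\lambda\,dt\le Ca^3 .$$
Put $\eta=a^2/D$, which is much smaller than $1/a$. By the second inequality, the points at distance at least $\eta$ from $t_0$ contribute at most $CD^2/a$ to the first integral. Consequently,
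$$\int_{|t-t_0|\le\eta}\hat\lambda\,dt\ge c,\qquad\int_{\eta\le|t-t_0|\le2\eta}\hat\lambda\,dt\le\frac Ca .$$

So there are points $s_-<s_0<s_+$ within $2\eta$ of $t_0$ with $\hat x(s_0)\ge\hat x(s_\pm)+1$. At some point $s_*$ between $s_-$ and $s_+$,
$$|\hat x''(s_*)|\ge\frac c{\eta^2}\ge e^{2(y-8\epsilon)a}=N^{\frac1\theta\cdot\frac{y-8\epsilon}{y+3\epsilon}} .$$

The frequencies of $\hat x$ lie in $[-2\pi,2\pi]$, so $\hat x''$ is the convolution of $\hat x$ with a fixed Schwartz function. This gives $\|\hat x\|_\infty\ge c|\hat x''(s_*)|$. By the upper bound $\|\hat x\|_\infty\le N^C$, the part of the convolution beyond distance $\sqrt N$ is negligible. The Cauchy–Schwarz inequality then gives
$$\int_{|t-s_*|\le\sqrt N}\hat x(t)^2\,dt\ge c\,|\hat x''(s_*)|^2 .$$
The first taper is bounded away from zero on this interval, so $\Pi_N\ge c|\hat x''(s_*)|^2/N$. Letting $\epsilon\to0$ proves both lower bounds. ∎
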